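# Block Sparse Bayesian Learning: Sharp Recovery with Noise and Learned Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Xia showed that the global minimum of the diversified block sparse Bayesian learning (DivSBL) cost recovers the signal when the noise vanishes and the correlation matrices are held fixed. This paper proves an explicit error bound that holds at every noise level and allows the correlations to be learned. It gives stable recovery up to the identifiability threshold, uniformly in the signal amplitudes. Under Gaussian noise it gives the minimax rates for sparse, block sparse and doubly sparse signals, for any restricted isometry constant of order $2K$ below one. The dependence on that constant is sharp up to a logarithm in the exponent. We also find the exact recovery threshold for learned Toeplitz correlations, and show that the published sparsity bound $\sqrt M$ for local minima must be replaced by $ML$.

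## 1 Introduction

In compressed sensing, a sparse vector $x\in\mathbb R^N$ is estimated from
$$y=\Phi x+n,\qquad \Phi\in\mathbb R^{M\times N},$$
where $n$ is noise. The matrix $\Phi$ has the Unique Representation Property (URP) if any $M$ of its columns are independent. DivSBL [1] cuts $x$ into $g$ preset blocks of size $L$. It gives each entry a variance and each block a correlation matrix, and fits them by marginal likelihood, together with the noise precision $\beta$.

The main guarantee, Theorem 4.1 of [1], concerns a signal with $K_0$ nonzero blocks, where $2K_0L\le M$. Under URP and without noise, the global minimum over the variances recovers the signal as $\beta\to\infty$. The proof keeps the correlation matrices fixed and gives no bound at finite $\beta$. Related guarantees for sparse Bayesian learning (SBL) are of two kinds.

**Noiseless limits.** Wipf and Rao [2] identified the global minimum of SBL with the sparsest solution. Wipf et al. [3] treated full covariance blocks, and Zhang and Rao [4] treated temporally correlated sources. Like [1], these recovery results describe the limit of vanishing noise.

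**Finite noise.** Yee and Atchadé [5] bounded the error of a thresholded SBL estimator for orthogonal designs, and asked about general designs. Khanna and Murthy [6] studied support recovery from many measurement vectors with Gaussian sources. Xiao and Slock [7] described regular stationary points for large i.i.d. Gaussian matrices. All three use priors with independent coefficients.

In this paper, we bound the error of the posterior mean by the value of the cost (Theorem 3.1). To our knowledge, this is the first finite-noise recovery bound for block SBL with learned correlation and a general matrix $\Phi$. It strengthens Theorem 4.1 of [1] in three ways.

- For fixed correlations, the hypothesis $2K_0L\le M$ is weakened to $2\|x\|_0\le M$, and the error is at most proportional to the noise level.
- Under the original hypothesis, the same stability holds when the correlations are optimized too.
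- For Gaussian noise and a suitable $\beta$, the error has the minimax order, with no factor depending on the signal-to-noise ratio.

## 2 Diversified block sparse Bayesian model

### 2.1 Signals and measurements

Let $N=gL$. Write $z_i$ and $\Phi_i$ for the $i$-th blocks of a vector $z$ and of $\Phi$, and $\|\cdot\|$ for the Euclidean norm. Fix $1\le\ell\le L$ and $1\le K\le g$.

A *pattern* is a set of $\ell$ indices inside one block. An *atom* is a nonzero vector supported on a pattern. The class $\mathcal X_{K,\ell}$ consists of the vectors with at most $K$ nonzero blocks, each having at most $\ell$ nonzero entries. The case $\ell=L$ is ordinary block sparsity.

For $0<\kappa\le1$, we say that $\Phi$ satisfies $\mathrm R(m,\kappa)$ if
$$\kappa\|z\|\le\|\Phi z\|\le\|z\|$$
for every $z$ supported on a union of at most $m$ patterns. The upper constant is a normalization, so this asks only for a restricted isometry constant below one. If $m\ell\le M$, every URP matrix satisfies $\mathrm R(m,\kappa)$ for some $\kappa$ after rescaling.

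### 2.2 Prior and correlation schemes

The prior of [1] is $\mathcal N(0,\Sigma_0)$, where
$$\Sigma_0=\operatorname{diag}(G_1B_1G_1,\dots,G_gB_gG_g),\qquad G_i=\operatorname{diag}(\sqrt{\gamma_{i1}},\dots,\sqrt{\gamma_{iL}}).$$
Here $\gamma\ge0$, and each $B_i$ is positive definite with unit diagonal. We consider two choices for the admissible tuples $(B_i)$.

**Learned scheme.** Each $B_i$ is any correlation matrix that is a sum of matrices $vv^T$ with $\|v\|_0\le\ell$. For $\ell=L$ this is no restriction. One may also impose the weak constraint $\psi(B_1)=\dots=\psi(B_g)$ of [1], with the common value free. Here $\psi$ is any function of the spectrum, such as $\log\det$ or the Frobenius norm. For this scheme we put $\chi=1$.

**Conditioned scheme.** The tuple ranges over any nonempty set on which every $B_i$ has condition number at most $\chi$. This covers fixed correlations, classical SBL, and a prescribed value of $\log\det B_i$. For this scheme, Section 2.1 and the bounds below are read for the partition into single coordinates, that is, with $(g,L,\ell)$ replaced by $(N,1,1)$. Thus $K$ bounds $\|x\|_0$, whatever the preset block size.

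### 2.3 Posterior estimation

Put $\Sigma_y=\beta^{-1}I+\Phi\Sigma_0\Phi^T$. The cost and the posterior mean are
$$\mathcal L=y^T\Sigma_y^{-1}y+\log\det\Sigma_y,\qquad \mu=\Sigma_0\Phi^T\Sigma_y^{-1}y .$$
The infimum over $(\gamma,B)$ need not be attained. We therefore call $(\gamma,B)$ a *near-minimizer* if its cost is within $1$ of the infimum. This includes every global minimizer. Replacing $(\Phi,x,\Sigma_0)$ by $(\Phi/a,ax,a^2\Sigma_0)$ preserves $\mathcal L$ and multiplies $\mu$ by $a$, so $\Phi$ may be rescaled freely.

For $\Gamma=VV^T$, define
$$Q_\Gamma(z)=\min\{\|c\|^2:Vc=z\}=\sup_w\,(2w^Tz-w^T\Gamma w).$$
This quantity decreases in $\Gamma$, adds over diagonal blocks, and satisfies $Q_{t\Gamma}=Q_\Gamma/t$. When it is finite, $zz^T\preceq Q_\Gamma(z)\Gamma$. The normalized cost $F=\mathcal L+M\log\beta$ has the standard variational form [3]
$$F=\min_z\big\{\beta\|y-\Phi z\|^2+Q_{\Sigma_0}(z)\big\}+\log\det(I+\beta\Phi\Sigma_0\Phi^T),\tag{1}$$
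with the minimum attained at $z=\mu$.

## 3 Global minimum and local minima

For a collection $J$ of patterns, let $\Pi_J$ be the orthogonal projection onto the span of the columns of $\Phi$ indexed by their union. Define a benchmark cost and a measure of the noise by
$$F^\star=\beta\|n\|^2+K+\sum_i\log(1+\beta\|x_i\|^2),\qquad \nu=\max_J\Big\{2\chi\beta\|\Pi_Jn\|^2-\frac{|J|}2\Big\}.$$
Note that $0\le\nu\le2\chi\beta\|n\|^2$.

### 3.1 Analysis of global minimum

The main result is deterministic and applies to every $\beta>0$ and every noise vector.

**Theorem 3.1.** *Let $x\in\mathcal X_{K,\ell}$, let $\Phi$ satisfy $\mathrm R(m,\kappa)$ with $m\ge2K$, and put $d=m+1-2K$. Suppose that $\chi\ge1$ and*
$$VV^T\preceq\Sigma_0\preceq\chi VV^T\quad\text{for a matrix $V$ whose columns are atoms.}\tag{2}$$
*Then*
$$\|\mu-x\|\le\sqrt{\frac m\beta}\,\Big(\frac{200\sqrt\chi}{\kappa^2}\Big)^{1+K/d}\exp\Big(\frac{\nu+F-F^\star}{2d}\Big).$$

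The proof is in Appendix A. It uses the concavity of the SBL penalty in the coefficient magnitudes, known from [8]. The noise is absorbed into the penalty, in the spirit of the null consistency condition of [9], by means of a determinantal identity from [10]. The main new step is a sequential random choice of atoms. It shows that an inaccurate estimate pays for $d$ more directions than the truth, while the amplitudes of the true blocks cancel.

**Lemma 3.2.** *In both schemes, every admissible $\Sigma_0$ satisfies (2). If $x\in\mathcal X_{K,\ell}$ and $\|\Phi v\|\le\|v\|$ for all atoms $v$, then $\inf F\le F^\star+K\log\chi$.*

This lemma and the next two theorems are proved in Appendix B.

**Theorem 3.3.** *Consider either scheme. Let $\Phi$ have the URP and let $2K\ell\le M$. There is $C=C(\Phi,\chi)$ such that, for all $x\in\mathcal X_{K,\ell}$, $\varepsilon>0$ and $\|n\|\le\varepsilon$, every near-minimizer at $\beta=\varepsilon^{-2}$ satisfies*
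$$\|\mu-x\|\le C\varepsilon .$$
*The same holds when $\beta\in(0,\varepsilon^{-2}]$ is optimized jointly with $(\gamma,B)$.*

Fixing $B$, taking $n=0$ and letting $\varepsilon\to0$ gives the recovery statement of [1, Theorem 4.1], under the weaker condition $2\|x\|_0\le M$. No estimator has a better threshold: if $2K\ell>M$ and $g\ge2K$, two distinct members of $\mathcal X_{K,\ell}$ have the same image under $\Phi$.

**Theorem 3.4.** *Consider either scheme. Let $\Phi$ satisfy $\mathrm R(2K,\kappa)$, let $n\sim\mathcal N(0,\sigma^2I)$, and put*
$$\Lambda=\ell\log(eL/\ell)+\log(g/K).$$
*If $\beta^{-1}\ge32\chi\sigma^2\Lambda$, then with probability at least $1-e^{-K\Lambda}$, for all $x\in\mathcal X_{K,\ell}$ and all near-minimizers,*
$$\|\mu-x\|^2\le(2\chi/\kappa)^{c/\kappa^2}\,K/\beta ,$$
*where $c$ is an absolute constant.*

The smallest permitted $\beta^{-1}$ gives the following orders.

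| Scheme | Signal class | Squared error |
|---|---|---|
| Conditioned | $K$ nonzero entries | $\sigma^2K\log(eN/K)$ |
| Learned, $\ell=L$ | $K$ nonzero blocks | $\sigma^2K\,(L+\log(g/K))$ |
| Learned, any $\ell$ | $\mathcal X_{K,\ell}$ | $\sigma^2K\,(\ell\log(eL/\ell)+\log(g/K))$ |

These match the minimax lower bounds of [11], [12] and [13], respectively, in the parameter ranges considered there.

The last row uses both diversified variances and learned correlations. For $\ell=\lceil\log(g/K)\rceil$ large and $L=\ell^2$, it is of order $\sigma^2K\ell\log\ell$. The first two rows give $\sigma^2K\ell^2$ for the same signals.

Any $\kappa>0$ is allowed. For comparison, the sharp restricted isometry condition for $\ell_1$ recovery is $\delta_{2K}<1/\sqrt2$ [14].

### 3.2 Sharpness and Toeplitz correlation

The exponential constants above cannot be avoided (Appendix C).

**Proposition 3.5.** *Take the learned scheme with $\ell=L$. Let $K\ge2$ and $0<\epsilon\le1/60$. There are $x\in\mathcal X_{K,L}$ and a URP matrix satisfying $\mathrm R(2K,\kappa)$ with $\kappa=\epsilon/\sqrt{2K}$ such that, for $n=0$ and $\beta=1$, every near-minimizer has*
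$$\|\mu-x\|>(3\epsilon)^{-K}/12 .$$

Letting $\epsilon\to0$ shows that Theorem 3.1 needs a factor of order at least $\kappa^{-K}$ when $d=1$. Taking $\epsilon=1/60$ and $K\to\infty$ shows that the constant in Theorem 3.4 must be exponential in $\kappa^{-2}$.

The algorithm of [1] ends each correlation update by imposing the Toeplitz form $(B_i)_{jk}=r_i^{|j-k|}$ with $|r_i|<1$. Optimizing the likelihood over this family lowers the threshold by a factor $(L+1)/2$ (Appendix D).

**Proposition 3.6.** *Let $n=0$.*

*(a) Let the admissible tuples form any nonempty set. If $\Phi$ has the URP and $KL(L+1)\le M$, then near-minimizers satisfy $\mu\to x$ as $\beta\to\infty$, for every $x\in\mathcal X_{K,L}$.*

*(b) Let $L\ge3$ and $2KL\le M<KL(L+1)$. There are a URP matrix and $x\in\mathcal X_{K,L}$ such that, for all large $\beta$, every near-minimizer over the Toeplitz family has $\|\mu-x\|>1/2$.*

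In particular, recovery for each fixed $B$ does not imply recovery when $B$ is learned.

### 3.3 Analysis of local minima

Theorem 4.4 of [1] asserts that $\|\gamma\|_0\le\sqrt M$ at every local minimum. This assertion is false. Its proof treats $\sqrt\gamma\otimes\sqrt\gamma$ as a free point of a convex set, which drops the rank-one constraint. The sharp replacement is proved in Appendix E. Part (a) follows the concavity argument of [2, 4].

**Theorem 3.7.** *Fix the correlation matrices and $\beta$, and minimize over $\gamma$.*

*(a) Every strict local minimum has at most $M$ nonzero blocks, hence $\|\gamma\|_0\le ML$. Every local minimum has the same $\Sigma_y$ as a point with at most $M$ nonzero blocks.*

*(b) Let $g=M\ge2$, $\beta=1$ and $B_i=B$, where the first column of $B^{-1}$ has no zero entry. For a nonempty open set of pairs $(\Phi,y)$, every global minimum has $\|\gamma\|_0=ML$. In particular, this occurs under URP.*

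## 4 Conclusions

Maximizing the DivSBL likelihood over variances and correlations is stable up to the identifiability threshold and attains minimax rates. The weak constraint preserves these properties, whereas the Toeplitz restriction can destroy them. Like Theorem 4.1 of [1], these results concern the cost function, and they do not assert that EM reaches a near-minimizer. Theorem 3.1 does bound the error of any iterate in terms of its cost. The minimax rates use a model variance $\beta^{-1}$ larger than the true noise variance.

## References

[1] Y. Zhang, Z. Zhu, Y. Xia. Block sparse Bayesian learning: a diversified scheme. NeurIPS, 2024. arXiv:2402.04646.

[2] D. Wipf, B. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.* 52, 2004.

[3] D. Wipf, J. Owen, H. Attias, K. Sekihara, S. Nagarajan. Robust Bayesian estimation of the location, orientation, and time course of multiple correlated neural sources using MEG. *NeuroImage* 49, 2010.

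[4] Z. Zhang, B. Rao. Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning. *IEEE J. Sel. Top. Signal Process.* 5, 2011.

[5] C. C. Yee, Y. Atchadé. On the sparse Bayesian learning of linear models. arXiv:1502.03416.

[6] S. Khanna, C. Murthy. On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning. *IEEE Trans. Inf. Theory*, 2022.

[7] F. Xiao, D. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560.

[8] D. Wipf, B. Rao, S. Nagarajan. Latent variable Bayesian models for promoting sparsity. *IEEE Trans. Inf. Theory* 57, 2011.

[9] C.-H. Zhang, T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 2012.

[10] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.

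[11] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* 57, 2011.

[12] K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2011.

[13] Z. Li, Y. Zhang, J. Yin. Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls. arXiv:2207.11888.

[14] T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60, 2014.

## A Proof of Theorem 3.1

Multiplying $y,x,n,V$ by $\sqrt\beta$ and $\Sigma_0$ by $\beta$, we may assume $\beta=1$. Put $h=\mu-x$, which we may assume nonzero, and
$$q=K+d=m+1-K\le m.$$
Let $v_a$ be the columns of $V$, and fix a pattern $T_a$ supporting each. By (2), we can write $\mu=Vc$ with $\|c\|^2\le\chi Q_{\Sigma_0}(\mu)$. After changing signs of columns, $c\ge0$. With $A_0=\Phi V$, formula (1) gives
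$$F\ge\|n-\Phi h\|^2+\|c\|^2/\chi+\log\det(I+A_0A_0^T).\tag{3}$$

**Step 1: absorbing the noise.** We use the following identity [10, Lemma 5]. For any matrix $A$, draw a set $T$ of columns with probability $\det(A_T^TA_T)/\det(I+A^TA)$, and let $P_T$ project onto their span. Then
$$\mathbb EP_T=H:=A(I+A^TA)^{-1}A^T.$$
The drawn columns are linearly independent, so $\mathbb E|T|=\operatorname{tr}H$.

Cover the support of $x$ by a collection $J_0$ of at most $K$ patterns. Put $P=\Pi_{J_0}$ and apply the identity to $A=(I-P)A_0$. The matrix $P+P_T$ is a projection. It is dominated by $\Pi_J$, where $J=J_0\cup\{T_a:a\in T\}$. Hence
$$2\chi\,n^T(P+H)n\le\nu+\tfrac12(K+\operatorname{tr}H).\tag{4}$$

Since $(I-P)\Phi x=0$, we have the orthogonal decomposition $\Phi h=P\Phi h+Ac$. Also
$$\langle n,Ac\rangle^2\le n^THn\,(\|c\|^2+\|Ac\|^2).$$
By Cauchy–Schwarz,
$$2\langle n,\Phi h\rangle\le2\chi\,n^T(P+H)n+\frac{\|\Phi h\|^2+\|c\|^2}{2\chi}.\tag{5}$$

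Let $s_j$ be the eigenvalues of $A_0^TA_0$. Since $A^TA\preceq A_0^TA_0$, we have $\operatorname{tr}H\le\sum_js_j/(1+s_j)$. Moreover,
$$\log(1+s)-\frac{s}{2(1+s)}\ge\log(1+s/2)\qquad(s\ge0).$$
Combining these facts with (3)–(5) yields
$$F\ge\|n\|^2+\tfrac12\|\Phi h\|^2+\frac{\|c\|^2}{2\chi}+\log\det(I+\tfrac12A_0A_0^T)-\frac K2-\nu .$$

For $w\ge0$, define
$$p(w)=\inf_{t>0}\Big\{\sum_a\frac{w_a}{t_a}+\log\det\Big(I+\sum_aw_at_a\,\Phi v_av_a^T\Phi^T\Big)\Big\}.$$
As an infimum of concave, coordinatewise nondecreasing functions, $p$ has both properties. Taking $t_a=\sqrt\chi/c_a$ wherever $c_a>0$, we obtain
$$F\ge\|n\|^2+\tfrac12\|\Phi h\|^2+p\Big(\frac c{2\sqrt\chi}\Big)-\frac K2-\nu.\tag{6}$$

**Step 2: the penalty of a short sequence.** Let $w$ be supported on distinct indices $a_1,\dots,a_r$, where $r\le m$. Put $U_j=T_{a_1}\cup\dots\cup T_{a_j}$ and $U_0=\emptyset$. Let $b_j$ be the norm of $v_{a_j}$ outside $U_{j-1}$, and call $w_{a_j}b_j$ the *height* of $a_j$. We claim that
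$$p(w)\ge2\sum_j\log(1+\kappa w_{a_j}b_j).\tag{7}$$

By $\mathrm R(m,\kappa)$, the determinant in the definition of $p$ is at least the Gram determinant of the vectors
$$\big(e_j,\ \kappa\sqrt{w_{a_j}t_{a_j}}\,v_{a_j}\big)\in\mathbb R^r\times\mathbb R^N .$$
The first $j-1$ of these vanish in the coordinate $e_j$, and their second components vanish outside $U_{j-1}$. So the squared distance of the $j$-th vector from their span is at least $1+\kappa^2w_{a_j}t_{a_j}b_j^2$. The Gram determinant is the product of these squared distances. Now (7) follows from the scalar inequality
$$w/t+\log(1+\kappa^2wtb^2)\ge\log\big[(1+w/t)(1+\kappa^2wtb^2)\big]\ge2\log(1+\kappa wb).$$

**Step 3: an inaccurate estimate is spread out.** Put
$$E=(\kappa\|h\|-\|\Phi h\|)_+,\qquad \Omega(U)=\sum_ac_a\|(v_a)_{U^c}\|.$$
We claim that, if $U$ is a union of $j<q$ patterns,
$$\Omega(U)\ge\tfrac14\sqrt{q-j}\;E.\tag{8}$$

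Write $k=q-j$, $\Omega=\Omega(U)$ and $z=\mu_{U^c}$. In each block, sort the entries of $z$ by decreasing modulus and cut them into chunks of length $\ell$, the last possibly shorter. The norm of each chunk after the first is at most $\ell^{-1/2}$ times the $\ell_1$ norm of its predecessor. So the chunk norms sum to at most
$$\sum_i\big(\|z_i\|+\|z_i\|_1/\sqrt\ell\big).$$
This expression is a norm of $z$, and its value on an atom $v$ is at most $2\|v\|$. It is therefore at most $2\Omega$.

Delete the $k-1$ chunks of largest norm, and call the remainder $z'$. Its chunk norms are at most $2\Omega/k$ and sum to at most $2\Omega$. The polytope $\{\pi:0\le\pi\le1,\ \sum\pi\le k\}$ has integral vertices. Thus, as in [14], $z'$ is a convex combination of vectors with at most $k$ chunks, each of norm $2\Omega/k$. Since $k\le m$, both $\|z'\|$ and $\|\Phi z'\|$ are at most $2\Omega/\sqrt k$.

The vector $h-z'$ is supported on at most $j+(k-1)+K=m$ patterns. Therefore
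$$\kappa\|h\|\le\|\Phi(h-z')\|+\|z'\|\le\|\Phi h\|+4\Omega/\sqrt k,$$
which is (8).

**Step 4: a random sequence of atoms.** Call block $i$ *strong* if $\|x_i\|>2\|h_i\|$. Let $S$ be the set of strong blocks, so $K_1=|S|\le K$. We build a random weight vector $W\ge0$ in two stages.

First, for each $i\in S$, put
$$\omega_i=\sum_{a\text{ in block }i}c_a\|v_a\|\ge\|\mu_i\|>\|x_i\|/2.$$
Draw one index $a$ in block $i$ with probability $c_a\|v_a\|/\omega_i$, and give it weight $\omega_i/\|v_a\|$. Its height is $\omega_i$, because the blocks are disjoint. This stage gives each index $a$ expected weight at most $c_a$.

Second, if $E>0$, perform one draw for each $j=K_1,\dots,q-1$. Let $U$ be the union of the $j$ patterns drawn so far. Then $\Omega(U)>0$ by (8). Draw $a$ with probability $c_a\|(v_a)_{U^c}\|/\Omega(U)$, and give it weight
$$\frac{\Omega(U)}{q\,\|(v_a)_{U^c}\|}.$$
An index drawn earlier has probability zero. The new height is $\Omega(U)/q\ge\sqrt{q-j}\,E/(4q)$. Each draw gives $a$ conditional expected weight at most $c_a/q$.

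Thus $\mathbb EW\le2c$. Put $\eta=\kappa/(8\sqrt\chi)$. Monotonicity, Jensen's inequality and (7) give
$$p\Big(\frac c{2\sqrt\chi}\Big)\ge\mathbb E\,p\Big(\frac W{4\sqrt\chi}\Big)\ge2\sum_{i\in S}\log(1+\eta\|x_i\|)+2\sum_{k=1}^{q-K_1}\log\Big(1+\sqrt{\frac kq}\,\frac{\eta E}{2\sqrt q}\Big).$$
This also holds when $E=0$. We have $1+\alpha s\ge\alpha(1+s)$ for $\alpha\le1$, and $q!/q^q\ge e^{-q}$. Hence the last term is at least
$$2(q-K_1)\log\Big(1+\frac{\eta E}{2\sqrt q}\Big)-q.$$

Define $\rho=1+\eta\kappa\|h\|/(2\sqrt q)$. Since $\kappa\|h\|\le E+\|\Phi h\|$, replacing the last logarithm by $\log\rho$ costs at most
$$\eta\sqrt q\,\|\Phi h\|\le\tfrac12\|\Phi h\|^2+q/128.$$
Inserting this in (6), we get
$$F\ge\|n\|^2+2\sum_{i\in S}\log(1+\eta\|x_i\|)+2(q-K_1)\log\rho-1.01q-\frac K2-\nu.\tag{9}$$

**Step 5: cancelling the amplitudes.** Put $D=4/(\eta\kappa)=32\sqrt\chi/\kappa^2$. Then $D\ge1/\eta$ and $2\|h\|\le D\rho\sqrt q$. For a strong block,
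$$\log(1+\|x_i\|^2)\le2\log(1+\eta\|x_i\|)+2\log D.$$
There are at most $K-K_1$ other nonzero blocks. Each has $\|x_i\|\le2\|h_i\|$, so
$$\log(1+\|x_i\|^2)\le2\log(D\rho)+q\|h_i\|^2/\|h\|^2.$$
Summing,
$$F^\star\le\|n\|^2+K+2\sum_{i\in S}\log(1+\eta\|x_i\|)+2K\log D+2(K-K_1)\log\rho+q.$$
Subtract this from (9) and use $q=K+d$:
$$2d\log\rho\le2K\log D+3.51K+2.01d+\nu+F-F^\star.$$
Hence $\rho\le3(6D)^{K/d}\exp\big((\nu+F-F^\star)/(2d)\big)$. The theorem follows from $\|h\|\le D\rho\sqrt m/2$ and $6D\le200\sqrt\chi/\kappa^2$. ∎

## B Proofs of Lemma 3.2 and Theorems 3.3 and 3.4

**Proof of Lemma 3.2.** In the learned scheme, multiplication by $G_i$ does not enlarge supports, so (2) holds with $\chi=1$.

In each block, choose a pattern containing the support of $x_i$. On it, choose a vector $s_i$ of signs that agrees with $x_i$ wherever $x_i$ is nonzero. Let $B_i$ be the direct sum of $(1-\delta)s_is_i^T+\delta I$ on the pattern and the identity on its complement. These matrices have the same spectrum, so the tuple is admissible. With $\gamma_{ij}=x_{ij}^2$, we have $G_iB_iG_i\to x_ix_i^T$ as $\delta\to0$. At this limit, (1) with $z=x$ and Hadamard's inequality give $F\le F^\star$. Since $F$ is continuous in $\Sigma_0$, we get $\inf F\le F^\star$.

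In the conditioned scheme, the diagonal matrix with blocks $\lambda_{\min}(B_i)G_i^2$ serves as $VV^T$ in (2). Fix an admissible tuple and put $\gamma_{ij}=x_{ij}^2/\lambda_{\min}(B_i)$. Then
$$\operatorname{diag}(x_{ij}^2)\preceq\Sigma_0\preceq\chi\operatorname{diag}(x_{ij}^2),$$
and the same argument gives $F\le F^\star+K\log\chi$. ∎

**Proof of Theorem 3.3.** Rescale $\Phi$ so that $\mathrm R(2K,\kappa)$ holds. Put $\beta_0=\varepsilon^{-2}$ and $t=\beta_0/\beta\ge1$, where $t=1$ if $\beta$ is fixed. We indicate the precision by a subscript. Lemma 3.2 at $\beta_0$ shows that a near-minimizer satisfies
$$F_\beta\le F^\star_{\beta_0}+K\log\chi+1-M\log t\le F^\star_\beta+K\log\chi+2-(M-K)\log t.$$
Also $\nu\le2\chi$. Theorem 3.1 with $m=2K$ and $d=1$ gives
$$\|\mu-x\|\le C\varepsilon\,t^{(1-M+K)/2}\le C\varepsilon,$$
because $M-K\ge1$. ∎

**Proof of Theorem 3.4.** We first raise the order of the isometry condition. Let $r=\lfloor\kappa^2K/2\rfloor$ and $m=2K+r$. A vector $z$ supported on $m$ patterns splits into $m$ disjointly supported pieces, each within a pattern. Let $z'$ be the sum of the $2K$ largest pieces, and let $z''=z-z'$. Then
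$$\|z''\|^2\le\frac r{2K}\|z'\|^2\le\frac{\kappa^2}4\|z'\|^2.$$
Applying $\mathrm R(2K,\kappa)$ to both parts gives
$$\kappa\|z\|/\sqrt5\le\kappa\|z'\|/2\le\|\Phi z\|\le\sqrt2\,\|z\|.$$
So $\Phi/\sqrt2$ satisfies $\mathrm R(m,\kappa/4)$, with $m\le3K$ and $d=r+1>\kappa^2K/2$.

Next we bound $\nu$. There are $g\binom L\ell\le Ke^\Lambda$ patterns. Since $\Pi_J$ has rank at most $\ell|J|$ and $\Lambda\ge\ell$,
$$\mathbb E\exp\big(\|\Pi_Jn\|^2/(4\sigma^2)\big)\le2^{\ell|J|/2}\le e^{\Lambda|J|}.$$
Therefore
$$\mathbb E\sum_J\exp\Big(\frac{\|\Pi_Jn\|^2}{4\sigma^2}-2\Lambda|J|\Big)\le(1+e^{-\Lambda})^{Ke^\Lambda}\le e^K.$$
By Markov's inequality, with probability at least $1-e^{-K\Lambda}$ we have $\|\Pi_Jn\|^2\le8\sigma^2\Lambda(|J|+K)$ for all $J$. On this event, $\nu\le K/2$.

In the rescaled problem, Lemma 3.2 now gives $\nu+F-F^\star\le K(2+\log\chi)$ for every near-minimizer. Theorem 3.1 with $K/d<2/\kappa^2$ completes the proof. ∎

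## C Proof of Proposition 3.5

Take $g=2K+1$ and $M=N-1$. Choose $w\in\mathbb R^N$ without zero entries, with $\|w_i\|=1$ for $i\le K$ and $\|w_i\|=\epsilon$ otherwise. Then $\|w\|^2\le2K$. Choose $\Phi$ with
$$\Phi^T\Phi=I-ww^T/\|w\|^2.$$
Its kernel is spanned by $w$, so it has the URP. A vector $z$ that vanishes on some block has $\|\Phi z\|^2\ge\epsilon^2\|z\|^2/\|w\|^2$. This gives $\mathrm R(2K,\kappa)$.

Put $t=(3\epsilon)^{-K}/6$, so that $\epsilon t\ge1$. Let $x$ equal $tw$ on the first $K$ blocks and zero elsewhere. The vector $x-tw$ has the same measurements, and it has $K+1$ nonzero blocks of norm $\epsilon t$. Lemma 3.2 applied to it gives
$$\inf F\le(K+1)\log(2e\epsilon^2t^2).$$

Suppose $\|\mu-x\|\le t/2$, so that $\|\mu_i\|\ge t/2$ for $i\le K$. Put $\Gamma_i=G_iB_iG_i$ and $Q_i=Q_{\Gamma_i}(\mu_i)$. Then $\Gamma_i\succeq\mu_i\mu_i^T/Q_i$. The vectors $\Phi_i\mu_i/\|\mu_i\|$, $i\le K$, have Gram determinant at least $1-K/\|w\|^2\ge\epsilon^2/2$. By (1),
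$$F\ge\sum_{i\le K}\Big(Q_i+\log\frac{\|\mu_i\|^2}{Q_i}\Big)+\log\frac{\epsilon^2}2\ge K+2K\log\frac t2+\log\frac{\epsilon^2}2.$$
It follows that
$$F-\inf F\ge-1-\log\big(4t^2(8\epsilon^2)^K\big)\ge\log9-1>1.$$
Such a point is not a near-minimizer. ∎

## D Proof of Proposition 3.6

**(a)** If $x=0$, then $\mu=0$. Otherwise, decrease $K$ to the exact number of nonzero blocks, so that $F^\star=K\log\beta+O(1)$. A fixed admissible tuple, with unit variances on these blocks and zero variances elsewhere, has $F\le KL\log\beta+O(1)$.

After rescaling $\Phi$, apply Theorem 3.1 with $\ell=L$, $\chi=1$ and $m=K(L+1)$. Then $d=K(L-1)+1$, and a near-minimizer has $F-F^\star\le(d-1)\log\beta+O(1)$. Its error is therefore $O(\beta^{-1/(2d)})$.

**(b)** We first prove a bound for one block. Let $\Gamma=GBG$ with $B_{jk}=r^{|j-k|}$. Let $z\in\mathbb R^L$ have all entries of modulus at least $1/2$, with first three signs $(+,+,-)$. If $Q=Q_\Gamma(z)$ is finite, then
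$$Q+\log\det\Gamma\ge-C_L,\tag{10}$$
where $C_L$ depends only on $L$.

Indeed, $G$ is invertible, and $\zeta=G^{-1}z$ satisfies $\zeta\zeta^T\preceq QB$. For adjacent $j,k$, this gives
$$|\zeta_j-r\zeta_k|\le\delta:=\sqrt{Q(1-r^2)}.$$
Take $(j,k)=(2,3)$ if $r\ge0$, and $(j,k)=(2,1)$ if $r<0$. In either case the signs force $|\zeta_2|\le\delta$. Hence $|\zeta_j|\le L\delta$ for all $j$, and $G_{jj}^2\ge1/(4L^2\delta^2)$. Since $\det B=(1-r^2)^{L-1}$, we get $\log\det\Gamma\ge-L\log(4L^2Q)$. This proves (10).

Now put $s=KL$ and $g=K+s$, so that $N=KL(L+1)>M$. Let $\xi\in\{\pm1\}^s$ have each block beginning with $(+,+,-)$. Choose $[\Phi'\ \Phi'']$, where $\Phi'$ has $s$ columns, with generic rows orthogonal to $(\xi,-\mathbf 1)$. This matrix has the URP, because the hyperplane containing the rows projects onto any $M$ coordinates. Define
$$\Phi=[\Phi'_\epsilon\ \ \Phi''],\qquad\Phi'_\epsilon=\Phi'\big(I-(1-\epsilon)\xi\xi^T/s\big),\qquad x=(\xi,0).$$
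The maximal minors of $\Phi$ are polynomials in $\epsilon$ that do not vanish at $\epsilon=1$. So URP holds for all small $\epsilon>0$. Moreover,
$$y=\epsilon\Phi''\mathbf 1,\qquad\det(\Phi_\epsilon'^T\Phi'_\epsilon)=\epsilon^2\det(\Phi'^T\Phi').$$

Use variances $\epsilon^2$ on the last $s$ blocks and zero elsewhere, and let $r_i\uparrow1$. The nonzero covariance blocks tend to $\epsilon^2\mathbf 1\mathbf 1^T$. For $\beta\epsilon^2\ge1$, this gives
$$\inf F\le s\log\beta+2s\log\epsilon+C.$$
On the other hand, suppose $\|\mu-x\|\le1/2$. Keep only the first $K$ blocks in the last two terms of (1), and apply (10) to each. This gives
$$F\ge s\log\beta+2\log\epsilon-C'.$$
Neither $C$ nor $C'$ depends on $\epsilon$ or $\beta$. Since $s>1$, the gap exceeds $1$ once $\epsilon$ is small. ∎

## E Proof of Theorem 3.7

**(a)** At a local minimum, put $u=\Sigma_y^{-1}y$, and put $C_i=\Phi_iG_iB_iG_i\Phi_i^T$ for the nonzero blocks. Suppose $Z=\sum_it_iC_i$ satisfies $Zu=0$. Multiplying the variances of block $i$ by $1+\tau t_i$ changes $\Sigma_y$ to $\Sigma_y+\tau Z$. The quadratic part of the cost stays equal to $y^Tu$. The log-determinant is strictly concave in $\tau$ unless $Z=0$. Local minimality therefore forces $Z=0$.

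So $Z\mapsto Zu$ is injective on the span of the $C_i$, and this span has dimension at most $M$. Carathéodory's theorem for cones writes $\sum_iC_i$ as a nonnegative combination of at most $M$ of them. At a strict local minimum the $C_i$ are linearly independent, since a dependence would give a segment of constant cost.

**(b)** Conjugating $B$ by a diagonal sign matrix is equivalent to changing signs of columns of $\Phi$. We may thus assume that $B^{-1}e_1$ has positive entries. Let $f_i$ be the standard basis of $\mathbb R^M$, indexed modulo $M$. Set
$$\Phi_i=f_i\mathbf 1^T+\epsilon f_{i+1}e_1^T,\qquad y=\sqrt2\,\mathbf 1,\qquad w_i=G_i\mathbf 1 .$$

We have
$$F\ge\log\Big(1+\lambda_{\min}(B)\sum_{i,j}\gamma_{ij}\|\Phi_ie_j\|^2\Big).$$
So minimizers exist and stay in one compact set for all data near the pair with $\epsilon=0$. On that set, $F=F_0+\epsilon F_1+O(\epsilon^2)$ uniformly, where
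$$F_0=\sum_i\Big(\frac2{1+w_i^TBw_i}+\log(1+w_i^TBw_i)\Big).$$
The function $F_0$ is minimal exactly when $w_i^TBw_i=1$ for all $i$. At such points $\Sigma_y=2I$, and the gradient of the cost with respect to $\Sigma_y$ is $(I-\mathbf 1\mathbf 1^T)/2$. Hence, at these points,
$$F_1=-\sum_i(w_i)_1(Bw_i)_1 .$$

Use the inner product $\langle v,w\rangle_B=v^TBw$, and let $a$ be the unit vector along $B^{-1}e_1$. The vector $e_1$ also has unit length. Then $w_1(Bw)_1$ is a positive multiple of
$$\langle w,a+e_1\rangle_B^2-\langle w,a-e_1\rangle_B^2 .$$
The vectors $a\pm e_1$ are orthogonal. So the unique nonnegative maximizer on the unit sphere is $w^*=(a+e_1)/\|a+e_1\|_B$, and all its entries are positive.

Comparison with the point $w_i\equiv w^*$ shows that any limit of global minimizers as $\epsilon\downarrow0$ minimizes $F_0$, and minimizes $F_1$ among the minimizers of $F_0$. It therefore equals that point. Fix a small $\epsilon>0$. Then every global minimizer has all $ML$ variances positive. By compactness and continuity, this persists for all nearby $(\Phi,y)$. Finally, URP matrices are dense. ∎
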